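\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,fullpage,parskip}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\bZ}{\bm{Z}}
\newcommand{\bz}{\bm{z}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\Mm}{\mathfrak{M}_N}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\He}{\operatorname{He}}
\newcommand{\sgn}{\operatorname{sgn}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\title{The price of unknown effect modifiers\\ in sparse varying-coefficient models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the goal is to estimate a whole regression function, it costs little not to know which $s$ of $R$ effect modifiers matter.
We show that this fails for the effect of an individual covariate.
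We study a varying-coefficient model with one covariate whose effect is constant, an $\alpha$-H\"older intercept ($\alpha\le1$) that depends on $s$ unknown modifiers, homoscedastic Gaussian noise, and an unknown i.i.d.\ design that is bounded and satisfies overlap.
If $s>4\alpha$ and $\log R$ is at most a small power of the sample size $N$, the minimax error for the effect is, up to constants,
\[
\min\Big\{N^{-2\alpha/(2\alpha+R)},\ \big(N^{-2}\log (eR)\big)^{\alpha/(4\alpha+s)}\Big\}.
\]
The search over modifiers thus enters the rate as a factor rather than as a summand.
If $2\alpha<s\le4\alpha$, the second term becomes $N^{-\alpha/s}$ and our bounds match up to $N^{o(1)}$.
Whenever $s>2\alpha$, a single irrelevant modifier costs a power of $N$, even for designs whose density is arbitrarily close to uniform.
The lower bounds apply to every procedure, and they limit covariate selection and interval estimation with \texttt{sparseVCBART}.
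\end{abstract}

\section{Introduction}

A varying-coefficient model \citep[VCM;][]{HT} takes the form $\E[Y\mid \bm X,\bZ]=\beta_0(\bZ)+\sum_{j=1}^p\beta_j(\bZ)X_j$, where $\bZ\in[0,1]^R$ is a vector of effect modifiers.
\citet{GBD} consider VCMs in which few coefficients are non-null and each of these depends on its own small, unknown set of modifiers.
For their tree-ensemble posterior, \texttt{sparseVCBART}, they state a contraction rate in which an $\alpha$-H\"older coefficient with $s$ modifiers contributes $N^{-\alpha/(2\alpha+s)}$, up to a logarithm.
This is also the rate available to someone who is told the modifiers.
Their result is in line with \citet{KP} and \citet{YT}, where searching for the relevant variables adds a term of order $N^{-1}\log p$ or $N^{-1}\log R$ per variable to the squared error.

These results concern the total error, which is dominated by the hardest coefficient.
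To decide whether a particular covariate has an effect, or to report an interval for that effect, one needs the error of a single coefficient.
\citet{GBD} report narrow intervals for null effects and leave covariate selection as an open problem.
We ask how far their theory can be refined in this direction, and in particular whether unknown modifiers remain free.
We answer the question in the simplest case, where $p=1$ and $\beta_1\equiv\theta$ is constant.
This is a partially linear model, and it is the constant-effect case of the causal forest model of \citet{HMC}.

Earlier work shows that a smooth coefficient can be estimated faster than its rougher companions \citep{FZ}.
If the $s$ modifiers of $\beta_0$ are known and $s>2\alpha$, undersmoothed least squares \citep{DN} estimates $\theta$ at rate $N^{-\alpha/s}$.
Differencing the few pairs of unusually close observations, an idea found in \citet{RLTV}, improves this to $N^{-2\alpha/(2\alpha+s)}$.
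The minimax theory behind such rates was developed by \citet{RTLV}, \citet{GH}, \citet{SGWH} and \citet{KBRW}, and the role of a rough design has recently been examined by \citet{AL} and \citet{HL}.
These works take the arguments of the nuisance function as given.
Unknown supports are known to be costly in sparse linear models and for black-box learners \citep{CG,BCNZ,Gu}, where the number of candidate nuisance models grows rapidly with $N$.
The cost that we find is already present with two candidates, and we are not aware of an earlier minimax rate for $\theta$ when the modifiers of a H\"older nuisance are unknown.

Write $L=\log(eR)$. Our main results (Theorems~\ref{thm:upper}--\ref{thm:log}) concern the rate
\begin{equation}\label{eq:rate}
\rho_N=\min\Big\{N^{-2\alpha/(2\alpha+R)},\ \ N^{-\alpha/s},\ \ (L/N^2)^{\alpha/(4\alpha+s)}\Big\}.
\end{equation}
Suppose that $\alpha\le1$, that the noise is homoscedastic Gaussian, that the design is unknown and satisfies overlap, and that $L$ is at most an explicit power of $N$.
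Then $\rho_N$ is the minimax rate for $\theta$, up to constants if $s>4\alpha$ and up to $N^{o(1)}$ if $2\alpha<s\le4\alpha$.
For fixed $R$, the lower bound holds for nearly uniform designs.
The factor involving $L$ is shown to be necessary using strongly dependent modifiers.
For example, if $\beta_0$ is a Lipschitz function of five modifiers, the rate is $N^{-2/7}$ when they are known, $N^{-1/4}$ when they are five out of six, and $N^{-2/9}$ when they are five out of any larger fixed number.

\section{Model and Estimators}\label{sec:model}

We observe $N$ independent copies $(X_i,\bZ_i,Y_i)$ of a triplet with $\bZ\in[0,1]^R$ and
\begin{equation}\label{eq:model}
Y=\beta_0(\bZ)+\theta X+\sigma\epsilon ,
\end{equation}
where $\epsilon\sim\mathcal N(0,1)$ is independent of $(X,\bZ)$.
The intercept depends on $\bZ$ only through $\bZ_{S_0}$, for an unknown set $S_0$ of size $s$.

\textbf{Notation.}
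Given $S\subset\{1,\dots,R\}$ and an integer $n\ge1$, divide $[0,1]^{S}$ into cubes of side $1/n$, which we call $S$-cells.
In a cell that holds $k$ of the points $\bZ_{i,S}$, form $\lfloor k/2\rfloor$ disjoint pairs in order of index.
We call these the $S$-pairs and write $\Delta X$ and $\Delta Y$ for differences within a pair.

Each term of \eqref{eq:rate} belongs to one estimator.
The first two are built from the classical devices cited above.
We set undefined estimates to zero and truncate each final estimate to the range $[-B,B]$ of $\theta$.

\textbf{Matching on everything.}
Take $n=\lfloor N^{2/(2\alpha+R)}\rfloor$ and $\hat\theta_1=\sum\Delta X\Delta Y/\sum(\Delta X)^2$, where the sums run over the $\{1,\dots,R\}$-pairs.

\textbf{Adjusting for two sets at once.}
Take $n=\lfloor(N/4)^{1/s}\rfloor$.
For sets $S,S'$ of size $s$, let $\hat\theta_{S,S'}$ be the coefficient of $X$ in the least squares regression of $Y$ on $X$ and the indicators of all $S$-cells and all $S'$-cells.
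Let $\hat S$ minimize $\max_{S'}|\hat\theta_{S,S'}-\hat\theta_{S,S}|$ and put $\hat\theta_2=\hat\theta_{\hat S,\hat S}$.

\textbf{Matching on the best set.}
Take $n=\lceil(N^2/L)^{1/(4\alpha+s)}\rceil$ and let $Q_S(t)$ be the average of $(\Delta Y-t\Delta X)^2$ over the $S$-pairs.
Minimize $Q_S(t)$ jointly over $|S|=s$ and $|t|\le B$, and let $\hat\theta_3$ be the minimizing $t$.

\section{Theoretical Results}\label{sec:theory}

Fix $\alpha\in(0,1]$, an integer $s\ge1$, and constants $B,\sigma>0$ and $\lambda\in(0,1)$.
The number of modifiers $R\ge s$ may grow with $N$.
Let $\calP$ be the class of laws that satisfy \eqref{eq:model} and the following assumptions.
\begin{itemize}
\item[\textbf{(B1)}] $|\theta|\le B$ and $\|\beta_0\|_\infty\le B$. For some $S_0$ of size $s$, $|\beta_0(\bz)-\beta_0(\bz')|\le B\|\bz_{S_0}-\bz'_{S_0}\|_\infty^\alpha$ for all $\bz,\bz'$.
\item[\textbf{(B2)}] $|X|\le1$ and $\Var(X\mid\bZ)\ge\lambda$ almost surely.
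\end{itemize}
One of our lower bounds holds under a much stronger restriction, for any fixed $\varepsilon>0$.
\begin{itemize}
\item[\textbf{(B3)}] $X\in\{\pm1\}$, and $(\bZ,X)$ has a density between $1-\varepsilon$ and $1+\varepsilon$ with respect to the uniform law on $[0,1]^R\times\{\pm1\}$.
\end{itemize}

Assumption \textbf{(B1)} is the sparse H\"older condition (A4) of \citet{GBD}, applied to the intercept.
Assumption \textbf{(B2)} combines their bound (A3) with a population form of their eigenvalue condition (A6).
For binary $X$ it is the usual overlap condition.
Assumption \textbf{(B3)} implies a population form of their regularity condition (A2).
We use population forms because the sample forms cannot hold as written: some rectangle of positive volume contains no design point, and with two or more covariates the array in (A6) can be chosen orthogonal to the covariate vector at every observation.

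\textbf{Notation.}
The minimax risk is $\Mm=\inf_{\hat\theta}\sup_{P\in\calP}\E_P|\hat\theta-\theta|$.
The relations $\lesssim$ and $\asymp$ hold for large $N$, with thresholds and constants that depend on the fixed parameters but not on $N$ or $R$.
We call a size $r>0$ \emph{$\varepsilon$-hidden} if there are two priors on $\calP$, with $\theta=0$ under the first and $\theta$ equal to a fixed number $\theta_1\ge r$ under the second, under which the marginal laws of the sample are within $\varepsilon$ in total variation.
In that case $\Mm\ge(1-\varepsilon)r/2$, because $|\hat\theta|+|\hat\theta-\theta_1|\ge r$.

\subsection{Upper bound}

\begin{theorem}\label{thm:upper}
Under \textbf{(B1)} and \textbf{(B2)}, for every $R\ge s$, we have $\Mm\lesssim\rho_N+\sqrt{L/N}$.
\end{theorem}

The proof is in Section~\ref{sec:pf-upper}.
The idea behind $\hat\theta_3$ is that, by overlap, a wrong value $t$ raises the mean of $Q_S(t)$ at least $2\lambda(t-\theta)^2$ above the noise level, whichever set $S$ is used.
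This signal is quadratic in $t-\theta$, which is why $4\alpha$ replaces $2\alpha$ in the denominator of the exponent.

\subsection{The price of a few irrelevant modifiers}

One might hope to check a candidate set with statistics that are linear in $Y$, and so avoid the quadratic loss.
The next result shows that no method can improve on the exponent achieved by the best of the three estimators when $R$ is fixed.

\begin{theorem}\label{thm:lower}
Fix $\eta,\varepsilon\in(0,1)$. There is $c>0$ such that, for all large $N$ and every $R\ge s$, the size
\[
c\,\min\big\{N^{-2\alpha/(2\alpha+R)},\ N^{-\alpha/s-\eta},\ N^{-2\alpha/(4\alpha+s)}\big\}
\]
is $\varepsilon$-hidden.
Both priors are supported on laws that satisfy \textbf{(B3)}, and each uses one fixed set $S_0$.
\end{theorem}

We give the proof in Sections~\ref{sec:tools} and~\ref{sec:pf-lower}.
Link two observations if they are close in either of two candidate sets of coordinates.
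At a fine enough scale, the sample breaks into components of bounded size, most of which are trees.
On a tree, the covariate can be written as a function of the first set of modifiers minus a function of the second.
An effect of $X$ can therefore be traded for a change of modifier set.
The difficulty is that these two functions depend on the realized tree, whereas $\beta_0$ must be chosen before the sample is drawn.
Lemma~\ref{lem:free} resolves this.
It gives a nearly uniform random design under which the conditional mean of the intercept, given the local configuration, can be prescribed on all small configurations simultaneously.

\subsection{The price of many irrelevant modifiers}

For $s>4\alpha$, put
\[
\xi_*=\min\Big\{\frac{4\alpha}{6\alpha+s},\ \frac{s-4\alpha}{4\alpha+2s}\Big\}.
\]

\begin{theorem}\label{thm:log}
Let $s>4\alpha$, $0<\xi<\xi_*$ and $\varepsilon\in(0,1)$.
There is $c>0$ such that, for all large $N$ and every $R\ge2s+2$ with $L\le N^\xi$, the size $c\,(L/N^2)^{\alpha/(4\alpha+s)}$ is $\varepsilon$-hidden.
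\end{theorem}

In the proof (Section~\ref{sec:pf-log}), each candidate set comes with many near copies, and the intercept uses one of them at random.
Until the right copy is found, part of the intercept looks like correlated, heteroscedastic noise.
We tune this apparent noise so that it cancels the quadratic signal.
The modifiers in this construction are discrete and strongly dependent, so the designs satisfy \textbf{(B2)} but not \textbf{(B3)}.

\subsection{Minimax rate and covariate selection}

\begin{corollary}\label{cor:rate}
Assume \textbf{(B1)} and \textbf{(B2)}.
\begin{itemize}
\item[(a)] If $s>4\alpha$ and $L\le N^\xi$ for a fixed $\xi\in(0,\xi_*)$, then $\Mm\asymp\rho_N$, and the term $N^{-\alpha/s}$ can be dropped from \eqref{eq:rate}.
\item[(b)] If $2\alpha<s\le4\alpha$ and $L\le N^{1-2\alpha/s}$, then $N^{-\eta}\rho_N\lesssim\Mm\lesssim\rho_N$ for every $\eta>0$, and the last term can be dropped from \eqref{eq:rate}.
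\item[(c)] If $s\le2\alpha$, then $N^{-1/2}\lesssim\Mm\lesssim\sqrt{L/N}$.
\end{itemize}
\end{corollary}

For fixed $R$ and $s>2\alpha$, the minimax exponent is therefore $2\alpha/(2\alpha+s_{\rm eff})$, where
\[
s_{\rm eff}=\min\{R,\ 2s-2\alpha,\ s+2\alpha\}.
\]
The case $R=s$ is that of known modifiers, and we claim no novelty for its exponent.
Every $R>s$ gives $s_{\rm eff}>s$.
The first irrelevant modifiers count as fully as relevant ones, until $s_{\rm eff}$ reaches its ceiling.

\begin{corollary}\label{cor:select}
Let $r$ be the size in Theorem~\ref{thm:lower} or Theorem~\ref{thm:log}, under the conditions of that theorem and with $\varepsilon=0.1$.
\begin{itemize}
\item[(a)] For every test of $\theta=0$ against $|\theta|\ge r$, the worst-case error probabilities over $\calP$ sum to at least $0.9$.
\item[(b)] Every interval with $95\%$ coverage throughout $\calP$ has length at least $r$ with probability at least $0.8$ under some law with $\theta=0$.
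\item[(c)] No posterior for $\beta_1$ contracts in the empirical $L_2$ norm at rate $o(r)$ uniformly over $\calP$.
\end{itemize}
\end{corollary}

Both corollaries are proved in Section~\ref{sec:pf-cor}.
Conversely, thresholding the estimator of Theorem~\ref{thm:upper} consistently detects effects of larger order than $\rho_N+\sqrt{L/N}$.
In the setting of Corollary~\ref{cor:rate}(a), $\rho_N$ is thus the exact order of the smallest constant effect that can be selected.
The lower bounds carry over to any $p$, by appending independent random signs as null covariates.
They also carry over to any H\"older class for $\beta_1$, since such a class contains the small constants.

\section{Numerical Illustration}

Table~\ref{tab:exp} evaluates Corollary~\ref{cor:rate} for Lipschitz intercepts.
The last row has the dimensions of the synthetic experiments of \citet{GBD}, whose most complex coefficient depends on $5$ of $R=20$ modifiers.
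In those dimensions the exponent $1/7$ for the total error can be improved to $2/9$ for a constant effect, and no further, although $2/7$ is attainable when the modifiers are known.

\begin{table}[h]
\centering
\begin{tabular}{ccccc}
\toprule
& Whole function & \multicolumn{3}{c}{Constant effect $\theta$}\\
\cmidrule(l){3-5}
$s$ & $1/(2+s)$ & $R=s$ & $R=s+1$ & fixed $R\ge s+2$\\
\midrule
2 & $1/4$ & $1/2$ & $1/2$ & $1/2$\\
3 & $1/5$ & $2/5$ & $1/3$ & $1/3$\\
4 & $1/6$ & $1/3$ & $2/7$ & $1/4$\\
5 & $1/7$ & $2/7$ & $1/4$ & $2/9$\\
\bottomrule
\end{tabular}
\caption{Minimax exponents for $\alpha=1$.}\label{tab:exp}
\end{table}

\section{Discussion}

Adaptation to unknown modifiers is nearly free for the total error in a sparse VCM, but it costs a power of $N$ for a single effect once $s>2\alpha$.
A theory of covariate selection or interval coverage for \texttt{sparseVCBART} that is uniform over the designs considered here must allow for this cost.
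The alternative is to assume more about the design.
Our least favorable designs oscillate on a fine scale, and our lower bounds do not cover known or smooth designs.
In a completely randomized trial, for instance, $\theta$ can be estimated at rate $N^{-1/2}$.

Several questions remain open.
We do not know the subpolynomial factor in Corollary~\ref{cor:rate}(b), the exact rate beyond the stated ranges of $L$, or whether the factor involving $L$ is needed under \textbf{(B3)}.
Our upper bounds take $\alpha$, $s$ and $B$ as known, allow only one varying coefficient, and, in the case of $\hat\theta_3$, use homoscedasticity.

\newpage
\begin{center}{\large\textbf{Supplementary Materials}}\end{center}
\setcounter{section}{0}\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{\thesection.\arabic{equation}}
\renewcommand{\thelemma}{\thesection.\arabic{lemma}}

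\section{Proofs}

We first prove the upper bound.
Section~\ref{sec:tools} then collects four lemmas shared by the two lower bounds, which follow in Sections~\ref{sec:pf-lower} and~\ref{sec:pf-log}.
The letters $C$ and $c'$ denote positive constants that may change from line to line.

\subsection{Proof of Theorem~\ref{thm:upper}}\label{sec:pf-upper}

\begin{lemma}[Number of pairs]\label{lem:pairs}
Place $N$ i.i.d.\ points in $K$ cells with arbitrary probabilities, and let $N_1,\dots,N_K$ be the counts.
Put $J=\sum_k\lfloor N_k/2\rfloor$ and $J_*=N^2/(N+K)$.
Then $\PP(J<c_0J_*)\le2e^{-c_0J_*}$ for an absolute constant $c_0>0$.
\end{lemma}

\begin{proof}
Adding points cannot decrease $J$, and a Poisson variable with mean $N/2$ exceeds $N$ with probability at most $e^{-c'N}\le e^{-c'J_*}$.
It therefore suffices to treat independent Poisson counts whose means $\nu_k$ sum to $N/2$.
If $\nu_k\le4$, then $\E e^{-\lfloor N_k/2\rfloor}\le1-(1-e^{-1})\PP(N_k=2)\le e^{-c'\nu_k^2}$.
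If $\nu_k>4$, then $\E e^{-\lfloor N_k/2\rfloor}\le e^{1/2}\E e^{-N_k/2}\le e^{-\nu_k/4}$.
Since $\nu^2/(1+\nu)$ is convex,
\[
\E e^{-J}\le\exp\Big(-c'\sum_k\frac{\nu_k^2}{1+\nu_k}\Big)\le\exp\Big(-\frac{c'N^2}{4K+2N}\Big).
\]
Markov's inequality finishes the proof.
\end{proof}

The error of a truncated estimator is at most $2B$, so we may assume that $L/N$ is below a small constant.
We use the estimator that corresponds to the smallest term in \eqref{eq:rate}.
Below, conditioning on $\bZ$ means conditioning on $\bZ_1,\dots,\bZ_N$.

\textbf{The estimator $\hat\theta_1$.}
Apply Lemma~\ref{lem:pairs} with $K=n^R$.
Given $\bZ$, the $J$ variables $(\Delta X)^2$ are independent, lie in $[0,4]$, and have means at least $2\lambda$.
By Hoeffding's inequality, $\sum(\Delta X)^2\ge\lambda J\ge\lambda c_0J_*$ outside an event of probability at most $3e^{-c'J_*}$.
The intercept then contributes at most $Bn^{-\alpha}/\sqrt\lambda$ to the error, by the Cauchy--Schwarz inequality.
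The noise contributes a conditionally centered Gaussian term with variance at most $2\sigma^2/(\lambda J)$.
Hence
\[
\E|\hat\theta_1-\theta|\lesssim n^{-\alpha}+J_*^{-1/2}\lesssim N^{-2\alpha/(2\alpha+R)}+N^{-1/2}.
\]

\textbf{The estimator $\hat\theta_2$.}
Put $D=\max_S|\hat\theta_{S_0,S}-\theta|$.
The selection criterion is at most $2D$ at $S_0$, and hence also at $\hat S$.
Comparing with $\hat\theta_{\hat S,S_0}=\hat\theta_{S_0,\hat S}$ gives $|\hat\theta_2-\theta|\le3D$.

Let $\Pi_S$ project $\mathbb R^N$ onto the orthogonal complement of the indicators of the $S_0$-cells and $S$-cells.
Its rank is at least $N-2n^s\ge N/2$.
With $\bm X=(X_1,\dots,X_N)$, assumption \textbf{(B2)} gives $\E[\|\Pi_S\bm X\|^2\mid\bZ]\ge\lambda N/2$.
A convex $1$-Lipschitz function of independent variables in $[-1,1]$ deviates from its median by more than $t$ with probability at most $4e^{-t^2/16}$ \citep{Tal}.
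Thus the conditional median of $\|\Pi_S\bm X\|$ is at least $\sqrt{\lambda N/2}-8$, and $\min_S\|\Pi_S\bm X\|^2\ge\lambda N/8$ outside an event of probability at most $4R^se^{-c'N}\lesssim N^{-1}$.

The intercept is uniformly within $Bn^{-\alpha}$ of a function that is constant on $S_0$-cells. Therefore
\[
|\hat\theta_{S_0,S}-\theta|\le\frac{\sqrt N\,Bn^{-\alpha}+\sigma|\epsilon_S|}{\|\Pi_S\bm X\|},
\]
where each $\epsilon_S$ is standard normal given the design.
Since $\E\max_S|\epsilon_S|\lesssim\sqrt L$, we obtain $\E|\hat\theta_2-\theta|\lesssim N^{-\alpha/s}+\sqrt{L/N}$.

\textbf{The estimator $\hat\theta_3$.}
If the third term of \eqref{eq:rate} is the smallest, then $K=n^s\ge N$, so $J_*\asymp N^2n^{-s}\asymp Ln^{4\alpha}$.
By Lemma~\ref{lem:pairs}, every $S$ has at least $c_0J_*$ pairs, outside an event of probability at most $2R^se^{-c_0J_*}\lesssim n^{-\alpha}$.
Condition on $\bZ$ outside this event and write $\bar Q_S(t)=\E[Q_S(t)\mid\bZ]$.
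We have $\Delta Y-t\Delta X=\Delta\beta_0+(\theta-t)\Delta X+\sigma\Delta\epsilon$, and $\Delta\beta_0$ is now fixed. Hence
\[
\bar Q_S(t)\ge2\sigma^2+2\lambda(t-\theta)^2\quad\text{for all }S,t,
\qquad
\bar Q_{S_0}(\theta)\le2\sigma^2+B^2n^{-2\alpha}.
\]
It follows that $2\lambda(\hat\theta_3-\theta)^2\le B^2n^{-2\alpha}+2\max_{S,t}|Q_S(t)-\bar Q_S(t)|$.
Each of the three coefficients of the quadratic $Q_S$ is an average of independent, uniformly sub-exponential variables.
By Bernstein's inequality and a union bound over at most $3R^s$ averages, the maximum has conditional mean $\lesssim\sqrt{L/J_*}+L/J_*\lesssim n^{-2\alpha}$.
Thus $\E|\hat\theta_3-\theta|\lesssim n^{-\alpha}\le(L/N^2)^{\alpha/(4\alpha+s)}$. \qed

\subsection{Tools for the lower bounds}\label{sec:tools}

The superscript $j\in\{0,1\}$ indexes the two hypotheses.
Constants will be chosen in the following order: integers $m,q\ge3$, then the objects of Lemma~\ref{lem:free}, then a small $\tau>0$, and last a small $c\in(0,1)$.
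Implied constants do not depend on $c$.
The resolution $n$ will grow with $N$, and the amplitude is $\delta=cn^{-\alpha}$.
We may assume that $\varepsilon^2\le1-\lambda$.

\textbf{Lattices.}
Put $R'=\min(R,2s)$, $S^0=\{1,\dots,s\}$ and $S^1=\{R'-s+1,\dots,R'\}$.
Let $\V^0$ and $\V^1$ be disjoint copies of $\{0,\dots,n\}^s$, whose elements we call vertices.
To each $\bz\in[0,1)^R$ we attach a list $e^j(\bz)$ of vertices in $\V^j$ and weights $\psi_a(\bz)\ge0$ with $\sum_{a\in e^j(\bz)}\psi_a(\bz)^2=1$.
We use two versions.
\begin{itemize}
\item \emph{Smooth version.} The list consists of the $2^s$ corners $\lfloor n\bz_{S^j}\rfloor+\{0,1\}^s$, in a fixed order.
The weights are $\psi_a(\bz)=\prod_{l=1}^s\psi\big(n(\bz_{S^j})_l-a_l\big)$.
Here $\psi\ge0$ is a fixed smooth function supported on $[-1,1]$, with $\psi(u)^2+\psi(u-1)^2=1$ for $u\in[0,1]$.
\item \emph{Discrete version.} The list is the single vertex $\lfloor n\bz_{S^j}\rfloor$, with weight one.
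\end{itemize}
In the smooth version, a combination of the $\psi_a$ and $\psi_a^2$ with bounded coefficients is bounded by $C$ and has Lipschitz constant at most $Cn$.
Its $\alpha$-H\"older constant is therefore at most $Cn^\alpha$.
After multiplication by $\delta$, it satisfies the bounds in \textbf{(B1)} if $c$ is small.

\textbf{An enlarged experiment.}
Each vertex carries latent variables, independently across vertices.
Draw $4N$ independent uniform \emph{proposals} $(\bz_i,x_i)\in[0,1)^R\times\{\pm1\}$ and write $e_i^j=e^j(\bz_i)$.
Accept proposal $i$ with probability $A_i$, and let $I_i$ indicate acceptance.
Here $A_i$ is a function of $(\bz_i,x_i)$ and of the latent variables on $e_i^0\cup e_i^1$.
It is the same under both hypotheses, and it will satisfy
\begin{equation}\label{eq:accept}
|A_i-1/2|\le\varepsilon/6 .
\end{equation}
Under hypothesis $j$, put $y_i=\delta I_i\mu_i^j+\sigma\epsilon_i$.
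The variable $\mu_i^j$ is bounded.
It is a function of the same arguments as $A_i$ and, in Section~\ref{sec:pf-log}, of extra randomness that belongs to proposal $i$ alone.

Given the latent variables, the accepted proposals are i.i.d.
By \eqref{eq:accept}, their law satisfies \textbf{(B3)} and $|\E[x\mid\bz]|\le\varepsilon$, and hence \textbf{(B2)}.
Since $A_i\ge1/3$, at least $N$ proposals are accepted with probability $1-o(1)$.
The first $N$ of them provide our sample.
It therefore suffices to bound the total variation distance in the experiment that reveals all $(\bz_i,x_i,I_i,y_i)$.
The proposals have the same law under both hypotheses, so we may condition on them and average afterwards.

\textbf{Components.}
Link two proposals if they share a vertex.
Given the proposals, the data in different connected components are independent.
Within a connected set of proposals, a \emph{$j$-cluster} is a connected component for the links that pass through $\V^j$.
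The \emph{cluster graph} is the connected bipartite multigraph whose nodes are the $0$-clusters and $1$-clusters, with one edge for each proposal, joining its two clusters.
We call the set a \emph{tree} if its cluster graph is a tree.
Let $\mathcal C_k$ be the number of components with at least $k$ proposals.
Let $\mathcal C_\circ$ be the number of components with at most $m$ proposals that are not trees.

\begin{lemma}[Component counts]\label{lem:count}
If $Nn^{-s}\le1$, then $\E\mathcal C_k\lesssim N(Nn^{-s})^{k-1}$ for $k\le m+1$, and $\E\mathcal C_\circ\lesssim N^2n^{-R'}$.
\end{lemma}

\begin{proof}
Fix $k$ proposals and two partitions of them, into $k_0$ and $k_1$ blocks.
Suppose that these proposals form a connected set whose clusters are these blocks.
Then all $k$ points are within $2k/n$ of each other in the $2s-R'$ coordinates of $S^0\cap S^1$.
Points in the same $j$-cluster are also within $2k/n$ of each other in the $R'-s$ coordinates of $S^j\setminus S^{1-j}$.
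The coordinates are independent, so this event has probability
\[
\lesssim n^{-(2s-R')(k-1)-(R'-s)(2k-k_0-k_1)}.
\]
Connectedness gives $k_0+k_1\le k+1$, and the bound is then at most $n^{-s(k-1)}$.
For a set that is not a tree, $k\ge2$ and $k_0+k_1\le k$, and the bound is at most $n^{-sk+2s-R'}$.
Sum over the at most $(4N)^k$ sets and over their partitions.
Every component counted by $\mathcal C_k$ contains a connected set of size $k$, which gives the first claim.
For the second, $\sum_{k=2}^m(Nn^{-s})^kn^{2s-R'}\lesssim N^2n^{-R'}$.
\end{proof}

\textbf{Prescribing conditional means.}
A \emph{configuration} $\Gamma$ is a nonempty finite multiset of pairs $(x,e)$, where $x\in\{\pm1\}$ and $e$ is an ordered list of $\ell$ distinct vertices.
Its vertex set $V(\Gamma)$ is the union of these lists, and it is connected if its elements are connected through shared vertices.
A set of proposals gives a configuration by concatenating $e_i^0$ and $e_i^1$, so that $\ell=2^{s+1}$ or $\ell=2$.
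A \emph{rooted} configuration $(\Gamma,o)$ has a distinguished vertex $o$.
An isomorphism is a bijection of vertices that preserves the multiset and the root.

Given a finite set $\calT$ and arrays $W_{\pm1}:\calT^\ell\to\mathbb R$, assign i.i.d.\ uniform \emph{types} $t_a\in\calT$ to the vertices.
Write $t_e$ for the list of types along $e$, and put $W_\Gamma=\prod_{(x,e)\in\Gamma}W_x(t_e)$.
The next lemma adapts the classical proof that homomorphism counts of connected graphs are independent \citep{ELS,Lov}.

\begin{lemma}[Free conditional means]\label{lem:free}
Fix $\ell$, $m$ and $\varepsilon$.
There are a finite set $\calT$ and arrays $W_{\pm1}$ with entries within $\varepsilon/12$ of $1/2$ that have the following property.
Let $\gamma$ be any real function on the isomorphism classes of rooted connected configurations with at most $m$ elements.
Then some $f:\calT\to\mathbb R$ satisfies
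\[
\E[f(t_o)W_\Gamma]=\gamma(\Gamma,o)\,\E[W_\Gamma]\qquad\text{for all such }(\Gamma,o).
\]
\end{lemma}

\begin{proof}
There are finitely many classes, say $d$. Define
\[
h_{\Gamma,o}(t)=\sum_{\phi:V(\Gamma)\to\calT,\ \phi(o)=t}\ \prod_{(x,e)\in\Gamma}W_x(\phi(e)).
\]
Then $\E[f(t_o)W_\Gamma]=|\calT|^{-|V(\Gamma)|}\sum_tf(t)h_{\Gamma,o}(t)$.
It suffices to make the $d$ vectors $h_{\Gamma,o}\in\mathbb R^{\calT}$ linearly independent.

First take the type set $\calT_0=\{1,\dots,\ell m\}$ and regard the entries of $W$ as indeterminates.
We claim that the $d$ polynomials $h_{\Gamma,o}(1)$ are linearly independent.
In a nontrivial linear combination, choose a class $(\Gamma,o)$ that has the most vertices among those with nonzero coefficient.
Identify $V(\Gamma)$ with a subset of $\calT_0$ so that $o=1$.
The monomial $\prod_{(x,e)\in\Gamma}W_x(e)$ has a positive coefficient in $h_{\Gamma,o}(1)$.
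Suppose that it also occurs in $h_{\Gamma',o'}(1)$, for a class with nonzero coefficient.
Then some $\phi$ carries the multiset $\Gamma'$ to $\Gamma$ and $o'$ to $o$.
This $\phi$ maps $V(\Gamma')$ onto $V(\Gamma)$, so by maximality it is an isomorphism.
Hence the monomial does not cancel, which proves the claim.

Consequently there are real arrays $W^{(1)},\dots,W^{(d)}$ at which the values of these $d$ polynomials form a nonsingular matrix.
Put $\calT=\calT_0\times\{1,\dots,d\}$.
Let $W$ equal $W^{(k)}$ on lists that lie in block $k$, and zero on all other lists.
Since $\Gamma$ is connected, $h_{\Gamma,o}((1,k))$ is the value of $h_{\Gamma,o}(1)$ at $W^{(k)}$.
So the determinant of the $d\times d$ matrix with entries $h_{\Gamma,o}((1,k))$ is a nonzero polynomial in the entries of general arrays on $\calT^\ell$.
It cannot vanish on the whole cube of arrays with entries within $\varepsilon/12$ of $1/2$.
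\end{proof}

Fix these arrays.
Write $W_i$ for the factor of proposal $i$, and $W_J=\prod_{i\in J}W_i$ for a set $J$ of proposals.
For a connected configuration $\Gamma$, consider the linear system
\[
\gamma_a-\gamma_b=x\qquad\text{for all }(x,e)\in\Gamma,\ a\text{ in the first half of }e,\ b\text{ in the second half of }e.
\]
Let $\gamma(\Gamma,\cdot)$ be its solution of least Euclidean norm, or zero if there is no solution.
This rule respects isomorphisms, so Lemma~\ref{lem:free} yields a corresponding function $f_1$.

The system is solvable for a tree: give all vertices in $\V^j$ that belong to one $j$-cluster a common value, and propagate these values along the cluster graph.
By restriction, it is solvable for every connected subset of a tree.
Let $J$ be any subset of a tree that has at most $m$ proposals.
Factorizing over the connected components of $J$, we obtain
\begin{equation}\label{eq:key}
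\E\big[W_J\{f_1(t_a)-f_1(t_b)-x_i\}\big]=0\qquad(i\in J,\ a\in e_i^0,\ b\in e_i^1).
\end{equation}

\textbf{Matching moments.}
Write $A_J=\prod_{i\in J}A_i$.
We say that a set $E$ of proposals is \emph{matched to order $r$ under $A$} if
\[
\E\big[A_J\,P\big((\mu_i^0)_{i\in J}\big)\big]=\E\big[A_J\,P\big((\mu_i^1)_{i\in J}\big)\big]
\]
for all $J\subset E$ and all polynomials $P$ of degree at most $r$.
Matching under $W$ is defined in the same way.
Every set is matched to order zero.
The next bound is standard.

\begin{lemma}[Moment comparison]\label{lem:taylor}
Let $(D,\bm\mu)$ and $(D',\bm\mu')$ be random pairs, where $D$ and $D'$ have the same discrete law and $\bm\mu,\bm\mu'$ are bounded vectors in $\mathbb R^k$ with $k\le m$.
Suppose that for every $d$, the moments of $\bm\mu$ given $D=d$ and of $\bm\mu'$ given $D'=d$ agree up to order $r\le q$.
Then, for $\delta\le1$ and independent standard Gaussian $\bm\epsilon$, the $\chi^2$ divergence between the laws of $(D,\delta\bm\mu+\sigma\bm\epsilon)$ and $(D',\delta\bm\mu'+\sigma\bm\epsilon)$ is $\lesssim\delta^{2r+2}$.

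In particular, this bound holds for the two laws of $(I_i,y_i)_{i\in E}$ if $|E|\le m$ and $E$ is matched to order $r$ under $A$.
\end{lemma}

\begin{proof}
Condition on $d$.
The density of $\delta\bm\mu+\sigma\bm\epsilon$ with respect to the law of $\sigma\bm\epsilon$ is
\[
p(\bm y)=\E\exp\big\{\delta\langle\bm\mu,\bm y\rangle/\sigma^2-\delta^2\|\bm\mu\|^2/(2\sigma^2)\big\},
\]
and $p'$ is defined likewise.
The coefficient of $\delta^l$ inside the expectation is a polynomial of degree at most $l$ in $\bm\mu$.
Taylor's theorem gives $|p-p'|\le C\delta^{r+1}e^{C\|\bm y\|}$, while $p'\ge C^{-1}e^{-C\|\bm y\|}$.
Integrating $(p-p')^2/p'$ against the Gaussian law and averaging over $d$ proves the first claim.

For the second, take $D=(I_i)_{i\in E}$ and the vectors $(I_i\mu_i^j)_{i\in E}$.
Given the latent variables, the accepted set equals $J_0$ with probability
\[
A_{J_0}\prod_{i\in E\setminus J_0}(1-A_i)=\sum_{J_0\subset J\subset E}(-1)^{|J\setminus J_0|}A_J .
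\]
So matching implies that the conditional moments agree.
\end{proof}

Most proposals are isolated, so single proposals must be matched to high order.
As in \citet{SGWH}, we use bounded variables that have many Gaussian moments.
We also need a correction that does not disturb the larger components.

\begin{lemma}[Isolated proposals]\label{lem:tilt}
Let $r\in\{1,2\}$.
There is a finitely supported law for a pair $(\omega,g)$, with $\E g=0$ and $\E g^2=1$, that has the following property.
Attach i.i.d.\ copies $(\omega_a,g_a)$ to the vertices, and let
\begin{equation}\label{eq:mu}
\mu_i^j=G_i^j+\sum_{a\in e_i^j}\psi_a(\bz_i)\,g_a ,
\end{equation}
where the family $(W_i,G_i^0,G_i^1)_i$ is uniformly bounded and independent of these copies.
Suppose that $\E[W_i\{(G_i^0)^k-(G_i^1)^k\}]$ vanishes for $k\le r$ and is uniformly $O(\tau)$ for $k\le q$.
Then there are factors $T_i=1+O(\tau)$, depending only on $(\bz_i,x_i)$ and $(\omega_a)_{a\in e_i^0}$, such that under $A_i=W_iT_i$:
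\begin{itemize}
\item[(i)] every single proposal is matched to order $q$;
\item[(ii)] every set that is matched to order $r'\le r$ under $W$ is still matched to order $r'$.
\end{itemize}
In particular, \eqref{eq:accept} holds when $\tau$ is small.
\end{lemma}

\begin{proof}
Let $\nu$ be the Gauss--Hermite quadrature law with $q+1$ nodes.
Its moments up to order $2q+1$ are those of $\mathcal N(0,1)$.
Let $\He_k$ be the monic Hermite polynomials.
Take $\omega$ uniform on $\{\pm(r+1),\dots,\pm q\}$.
Given $\omega$, let $g$ have density $1+c_1\sgn(\omega)\He_{|\omega|}$ with respect to $\nu$, where $c_1>0$ is small enough to make this positive.
Then $g\sim\nu$, and by orthogonality its conditional moments up to order $r$ do not depend on $\omega$.
For $r<k\le q$, the function $\varphi_k(\omega)=c_1^{-1}(q-r)\sgn(\omega)\mathbf 1\{|\omega|=k\}$ satisfies
\[
\E[\varphi_k(\omega)F(g)]=\E[\He_k(g)F(g)]\qquad\text{for every }F.
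\]

Put $M_j(w)=\E[W_ie^{wG_i^j}]/\E[W_i]$.
By hypothesis, $M_1/M_0=1+\sum_{k>r}b_kw^k$ as a power series, with $b_k=O(\tau)$ for $k\le q$.
Let $a^*$ be the first vertex of $e_i^0$ with the largest weight, so that $\psi_*=\psi_{a^*}(\bz_i)\ge2^{-s/2}$. Define
\[
T_i=1+\sum_{k=r+1}^qb_k\,\psi_*^{-k}\,\varphi_k(\omega_{a^*}).
\]
Write $\Xi^j$ for the sum in \eqref{eq:mu}, and $\equiv$ for equality of power series modulo $w^{q+1}$.
The coefficients of $\E[\He_k(g_{a^*})e^{w\Xi^0}]$ up to $w^q$ involve only moments of order at most $2q$.
They therefore take their Gaussian values, and this series is $\equiv(\psi_*w)^ke^{w^2/2}$.
Moreover, $\E T_i=1$ and $T_i$ is independent of $\Xi^1$. Hence
\[
\E[T_ie^{w\Xi^0}]\equiv e^{w^2/2}M_1(w)/M_0(w),\qquad \E[T_ie^{w\Xi^1}]\equiv e^{w^2/2}.
\]
It follows that $\E[A_ie^{w\mu_i^0}]\equiv\E[A_ie^{w\mu_i^1}]$, which is (i).

If $P$ has degree at most $r$, the conditional expectation of $W_JP((\mu_i^j)_{i\in J})$ given all the $\omega_a$ is constant.
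So replacing $W_J$ by $A_J$ multiplies both sides of the matching identity by $\E\prod_{i\in J}T_i$.
This gives (ii).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{sec:pf-lower}

Use the smooth version, with $m>1/\eta$, $q\ge s/\alpha$ and
\[
n=\Big\lceil\max\big\{N^{2/(2\alpha+R')},\ N^{1/s+\eta/\alpha},\ N^{2/(4\alpha+s)}\big\}\Big\rceil .
\]
Define $\mu_i^j$ by \eqref{eq:mu}, with $r=1$ and
\[
G_i^j=\tau\Big\{jx_i+\sum_{a\in e_i^j}\psi_a(\bz_i)^2f_1(t_a)\Big\}.
\]
Multiply \eqref{eq:key} by $\psi_a(\bz_i)^2\psi_b(\bz_i)^2$ and sum over $a$ and $b$.
This shows that every tree with at most $m$ proposals is matched to order one under $W$.
Since $G_i^j=O(\tau)$, Lemma~\ref{lem:tilt} applies and supplies the acceptance probabilities.

Under hypothesis $j$, and given the latent variables, the accepted observations follow \eqref{eq:model} with
\[
\theta=j\tau\delta,\qquad
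\beta_0(\bz)=\delta\sum_{a\in\V^j}\big\{\tau f_1(t_a)\psi_a(\bz)^2+g_a\psi_a(\bz)\big\},\qquad S_0=S^j .
\]
For small $c$, this law lies in $\calP$ and satisfies \textbf{(B3)}.

We have $Nn^{-s}\le N^{-\eta}$.
By Lemma~\ref{lem:count}, $\E\mathcal C_{m+1}\lesssim N^{1-m\eta}\to0$, so with probability $1-o(1)$ no component has more than $m$ proposals.
On this event, isolated proposals are matched to order $q$, the other trees to order one, and the remaining components to order zero.
The Kullback--Leibler divergence is additive over components, and on each component it is at most the $\chi^2$ divergence.
By Lemma~\ref{lem:taylor}, the divergence given the proposals is therefore
\[
\lesssim N\delta^{2q+2}+\mathcal C_2\,\delta^4+\mathcal C_\circ\,\delta^2 .
\]
By Lemma~\ref{lem:count} and the choice of $n$, the mean of this bound is
\[
\lesssim N^{-1}+c^4N^2n^{-s-4\alpha}+c^2N^2n^{-R'-2\alpha}\le N^{-1}+c^4+c^2 .
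\]
By Pinsker's and Jensen's inequalities, the total variation distance is at most $\varepsilon$ for small $c$ and large $N$.

The two values of $\theta$ differ by $\tau cn^{-\alpha}$.
This has the order stated in the theorem, with $R'$ in place of $R$.
If $R'\ne R$, then $R'=2s$, and the first term of the minimum exceeds the second for both $R$ and $R'$.
So the two minima coincide. \qed

\subsection{Proof of Theorem~\ref{thm:log}}\label{sec:pf-log}

Use the discrete version. Here $R'=2s$, and we write $u_i\in\V^0$ and $v_i\in\V^1$ for the two vertices of proposal $i$.
Put $n=\lceil(N^2/L)^{1/(4\alpha+s)}\rceil$ and $M=\lfloor R/2\rfloor-s$, so that $1\le M\asymp R$.
Since $L\le N^\xi$ and $\xi<\xi_*$, there is a fixed $\eta>0$ such that
\begin{equation}\label{eq:range}
N^2n^{-s}\delta^4\le c^4L,\qquad Ln^{-2\alpha}\le N^{-\eta},\qquad LNn^{-s}\le N^{-\eta}.
\end{equation}
Take $m>1/\eta$ and $q\ge s/\alpha$.
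By Lemma~\ref{lem:count}, with probability $1-o(1)$ every component is a tree with at most $m$ proposals.
We work on this event. The edges $u_iv_i$ then form a forest.

\textbf{Step 1: the means.}
Give each vertex $a$ four more independent uniform signs $\zeta_a,\zeta'_a,\kappa_a,\kappa'_a$.
For proposal $i$, put $(a,b)=(u_i,v_i)$ under hypothesis $0$ and $(a,b)=(v_i,u_i)$ under hypothesis $1$.
Given the latent variables, draw independent signs $\pi_i$ and $\pi_i'$ with means $\zeta'_b/2$ and $0$.
Put $F_i^j=f_1(t_a)+jx_i$, and define $\mu_i^j$ by \eqref{eq:mu} with $r=2$ and
\[
G_i^j=\tau F_i^j+\zeta_a\sqrt{1+(-1)^j\tau^2f_2(t_a)}+\sqrt8\,\pi_i+\pi_i'\sqrt{1+(-1)^j\tau^2(f_3-f_2)(t_a)} .
\]
The functions $f_2$ and $f_3$ are chosen below and do not depend on $\tau$, so the roots are real for small $\tau$.

Given the types, $\mu_i^j$ has mean $\tau F_i^j$.
By \eqref{eq:key}, every component is matched to order one under $W$.
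Remembering that $\mu_i^j=G_i^j+g_a$, we find the following second moments given the types.
\begin{center}
\begin{tabular}{lcc}
\toprule
& $j=0$ & $j=1$\\
\midrule
Variance, for a proposal with vertices $u,v$ & $11+\tau^2f_3(t_u)$ & $11-\tau^2f_3(t_v)$\\
Covariance, for two proposals sharing only $u$ & $2+\tau^2f_2(t_u)$ & $2$\\
Covariance, for two proposals sharing only $v$ & $2$ & $2-\tau^2f_2(t_v)$\\
\bottomrule
\end{tabular}
\end{center}
For a tree $\Gamma$ with one or two proposals, put $d_{ii'}=\E[W_\Gamma(F_i^1F_{i'}^1-F_i^0F_{i'}^0)]/\E[W_\Gamma]$.
By the table, the second moments weighted by $W_\Gamma$ agree under the two hypotheses if
\[
\E\big[W_\Gamma\{f_3(t_{u_i})+f_3(t_{v_i})\}\big]=d_{ii}\,\E[W_\Gamma],
\qquad
\E[W_\Gamma f_2(t_o)]=d_{ii'}\,\E[W_\Gamma].
\]
The first condition is needed for each proposal $i$ in $\Gamma$.
The second is needed when $\Gamma$ consists of two proposals $i\ne i'$, with shared vertex $o$.

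Lemma~\ref{lem:free} supplies such functions.
For $f_2$, prescribe $d_{ii'}$ at the shared vertex of a pair.
For $f_3$, prescribe $d_{ii}/2$ at both vertices of a single proposal, and $d_{ii}$ at the unshared vertex of proposal $i$ in a pair.
Prescribe zero in all other cases.
These prescriptions respect isomorphisms.
So all trees with at most two proposals are matched to order two under $W$.

For a single proposal and $\tau=0$, the variables $G_i^0$ and $G_i^1$ have the same law and are independent of $W_i$.
Their weighted moments therefore differ by $O(\tau)$, and we have just made the first two equal.
Lemma~\ref{lem:tilt} now supplies the acceptance probabilities.

\textbf{Step 2: realizing the means in $\calP$.}
Put $H_i=(\kappa_a\pi_i,\kappa'_a\pi'_i)\in\{\pm1\}^2$.
Given the latent variables, $\mu_i^j-j\tau x_i$ is a bounded function of $(a,H_i)$.
As part of the prior, draw $k^*$ uniformly from $\{1,\dots,M\}$.
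Put $H_i^{(k^*)}=H_i$, and for $k\ne k^*$ let the $H_i^{(k)}$ be independent and uniform on $\{\pm1\}^2$.
Fix a bijection $\iota:\{\pm1\}^2\to\{0,\frac14,\frac12,\frac34\}$.
The modifier vector that we report for observation $i$ is
\[
\bZ_i=\frac1n\Big(u_i,\ v_i,\ \big(u_{i,s}+\iota(H_i^{(k)})\big)_{k\le M},\ \big(v_{i,s}+\iota(H_i^{(k)})\big)_{k\le M}\Big),
\]
padded with a zero if $R$ is odd.

The $s$ coordinates $n^{-1}(a_1,\dots,a_{s-1},a_s+\iota(H_i^{(k^*)}))$ of $\bZ_i$ determine $(a,H_i)$ and lie on a grid of mesh $1/(4n)$.
Interpolate the values $\delta(\mu_i^j-j\tau x_i)$ on this grid, using the smooth weights at resolution $4n$.
For small $c$, this gives an intercept that satisfies \textbf{(B1)}.
Given the latent variables and $(u_i,v_i)$, the $H_i^{(k)}$ are independent of $(x_i,I_i)$, so \textbf{(B2)} still holds.
Thus, given the latent variables and $k^*$, the accepted triplets $(x_i,\bZ_i,y_i)$ are i.i.d.\ from a law in $\calP$ with $\theta=j\tau\delta$.

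We let the enlarged experiment reveal all the $H_i^{(k)}$ as well.
Given the proposals, let $P_{j,k}$ be the law of $(I,y,H^{(1)},\dots,H^{(M)})$ under hypothesis $j$ when $k^*=k$, and put $\bar P_j=M^{-1}\sum_kP_{j,k}$.
Let $Q_j$ be the law under which $(I,y)$ is distributed as under hypothesis $j$, while all the $H_i^{(k)}$ are i.i.d.\ uniform and independent of $(I,y)$.

\textbf{Step 3: comparing $Q_0$ and $Q_1$.}
Isolated proposals are matched to order $q$, pairs to order two, and larger components to order one.
By Lemma~\ref{lem:taylor},
\[
\mathrm{KL}(Q_0,Q_1)\lesssim N\delta^{2q+2}+\mathcal C_2\,\delta^6+\mathcal C_3\,\delta^4 .
\]
By Lemma~\ref{lem:count} and \eqref{eq:range}, the mean of this bound is $\lesssim N^{-1}+Ln^{-2\alpha}+LNn^{-s}\to0$.

\textbf{Step 4: comparing $\bar P_j$ and $Q_j$.}
Write $(a_i,b_i)$ for the pair $(a,b)$ of proposal $i$.
We record three facts about $H=(H_i)_i$.

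First, $H$ is uniform and independent of $I$.
Independence holds because $I$ involves only the types, the $\omega_a$ and its own randomness.
The second coordinates of the $H_i$ are uniform and independent of the first coordinates.
The first coordinates take the values $(h_i)$ with probability $\E\prod_i\frac12(1+h_i\kappa_{a_i}\zeta'_{b_i}/2)$.
Every nonempty set of edges in a forest has a vertex of degree one.
Hence all nonconstant terms in the expansion of this product have mean zero.

Second, $\E[\mu_i^j\mid I,H]=\E[\mu_i^j\mid I]$.
Indeed, changing the signs of all $\kappa,\kappa',\zeta',\pi,\pi'$ preserves the joint law, fixes $(I,H)$, and negates the two terms of $G_i^j$ that contain $\pi_i$ and $\pi'_i$.
These terms therefore have conditional mean zero.
The other terms of $\mu_i^j$ and the vector $I$ are jointly independent of $H$.

Third, if proposal $i$ is isolated, then $H_i$ is independent of $(I_i,\mu_i^j)$.
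This is because $\kappa_{a_i}$ and $\kappa'_{a_i}$ are uniform and independent of $(I_i,\mu_i^j,\pi_i,\pi'_i)$.

By the third fact, isolated proposals contribute nothing to $\chi^2(P_{j,k},Q_j)$.
By the first two, Lemma~\ref{lem:taylor} applies to every other component, with $D=(I,H)$ and $r=1$.
Since $1+\chi^2$ is multiplicative over components,
\[
1+\chi^2(P_{j,k},Q_j)\le\exp(C\,\mathcal C_2\,\delta^4).
\]
We finish with the usual second-moment argument for mixtures \citep{IS}.
The likelihood ratio $dP_{j,k}/dQ_j$ is a function of $(I,y,H^{(k)})$.
Under $Q_j$ and given $(I,y)$, these $M$ ratios are independent and have mean one.
Thus $\chi^2(\bar P_j,Q_j)=M^{-1}\chi^2(P_{j,1},Q_j)$.
By Lemma~\ref{lem:count}, \eqref{eq:range} and Markov's inequality, $\mathcal C_2\delta^4\le c^3L$ with probability at least $1-Cc$.
On that event, once $Cc^3\le1/2$,
\[
\chi^2(\bar P_j,Q_j)\le\frac{e^{Cc^3L}-1}{M}\le\frac{Cc^3L\,(eR)^{1/2}}{M}\lesssim c^3 .
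\]

By the triangle inequality, the total variation distance between $\bar P_0$ and $\bar P_1$, averaged over the proposals, is at most $Cc+o(1)$.
This is below $\varepsilon$ for small $c$ and large $N$.
The two values of $\theta$ differ by $\tau cn^{-\alpha}$, which is at least a constant multiple of $(L/N^2)^{\alpha/(4\alpha+s)}$. \qed

\subsection{Proofs of the corollaries}\label{sec:pf-cor}

\begin{proof}[Proof of Corollary~\ref{cor:rate}]
(a) Here $L\le N^{1-4\alpha/s}$.
This implies
\[
(L/N)^{1/4}\le(L/N^2)^{\alpha/(4\alpha+s)}\le N^{-\alpha/s}
\qquad\text{and}\qquad
\sqrt{L/N}\le N^{-2\alpha/s}\le N^{-2\alpha/(2\alpha+R)} .
\]
So $\sqrt{L/N}\le\rho_N$, and Theorem~\ref{thm:upper} gives the upper bound.
If $R\ge2s+2$, the lower bound is Theorem~\ref{thm:log}.
Otherwise $L\asymp1$, and we apply Theorem~\ref{thm:lower} with $\eta=2\alpha/(4\alpha+s)-\alpha/s>0$.

(b) Here $N^{-\alpha/s}\le N^{-2\alpha/(4\alpha+s)}$, so the last term can be dropped both in \eqref{eq:rate} and in Theorem~\ref{thm:lower}.
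That theorem gives the lower bound.
If $R\ge2s$, then $\rho_N=N^{-\alpha/s}\ge\sqrt{L/N}$.
Otherwise $L\asymp1$ and $\rho_N\ge N^{-1/2}$.
In both cases Theorem~\ref{thm:upper} gives the upper bound.

(c) Here $\rho_N\le N^{-1/2}$, which gives the upper bound.
For the lower bound, take $\beta_0=0$ and the uniform design, and compare $\theta=0$ with $\theta=\sigma N^{-1/2}$.
The Kullback--Leibler divergence between the two samples is $1/2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:select}]
Part (a) restates the bound on the total variation distance.
For (b), under the first prior the interval contains $0$ with probability at least $0.95$, and it contains $\theta_1$ with probability at least $0.95-0.1$.
It therefore contains both with probability at least $0.8$, and the same must be true under some law in the support of that prior.
For (c), draw $\beta_1$ from the posterior and reject $\theta=0$ when its empirical $L_2$ norm exceeds $r/2$.
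Uniform contraction at rate $o(r)$ would make both error probabilities vanish, which contradicts (a).
\end{proof}

\end{document}
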